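# A One-Loop Proof of the Approximation Bounds for Minimizing the Maximum Weighted Outdegree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a simple graph with positive integer weights are to be oriented so that the largest weighted outdegree is as small as possible. Asahiro, Jansson, Miyano, Ono, and Zenmyo proved that this problem (1) can be approximated within $2-1/k$ for weights in $\{1,\dots,k\}$; (2) can be approximated within $2-2/(k+1)$ for weights in $\{1,k\}$ with $k\ge3$; and (3) for weights in $\{1,k\}$ with fixed $k\ge2$, is strongly NP-hard and has no pseudo-polynomial time approximation below $1+1/k$ unless P=NP. We give simpler proofs of all three statements. Both upper bounds come from one loop in which a below-average vertex takes an edge from a neighbor. It needs no flow subroutine, linear program, rounding, or binary search, and it uses $O(nm)$ arithmetic operations on a graph with $n$ vertices and $m$ edges. The lower bound comes directly from 3-SAT.

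**Keywords** Graph orientation · Outdegree · Graph balancing · Approximation algorithm · Inapproximability

## 1 Introduction

Consider a simple undirected graph $G=(V,E,w)$ whose edges carry positive integer weights. An *orientation* $\Lambda$ turns each edge into an arc, directed from its *tail* to its *head*. The *outdegree* of a vertex is the total weight of the arcs leaving it, and the *value* of $\Lambda$ is the largest outdegree. We use the problem name of Asahiro et al. [1].

> **Problem:** $S$-Minimum Maximum Outdegree ($S$-MMO)
> **Input:** A simple graph $G=(V,E,w)$ with all weights in the set $S$.
> **Output:** An orientation of $G$ of least value.

We write $OPT$ for the least value, $ALG$ for the value returned by an algorithm, and $w_{\max}$ for the largest weight in $G$. Let $n=|V|$ and $m=|E|\ge1$. Isolated vertices are discarded, so $n\le 2m$. Arithmetic operations have unit cost.

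### 1.1 Motivation

If vertices are machines and edges are jobs, then $S$-MMO is makespan minimization with two admissible machines per job, also called *graph balancing*. The usual algorithms search for a target load and test each candidate, often by computing a fractional solution that must then be rounded. We show that the bounds of [1] need none of these stages.

### 1.2 Previous Results and Summary of New Results

The upper bounds in [1] are obtained by solving a relaxation with maximum flows and binary search, canceling cycles, and rounding the remaining forest. The $\{1,k\}$ case adds a leaf-pruning phase. The running time is $O(m^{3/2}\log n\log k\log OPT+m^2)$. Rounding of this kind goes back to Lenstra, Shmoys, and Tardos [14].

The work closest to ours is that of Gairing, Lücking, Mavronicolas, and Monien [8], who obtained the ratio $2-1/w_{\max}$ without rounding, for the more general restricted assignment problem. Given a guess $T$, their preflow-push algorithm either achieves load $T+w_{\max}-1$ or certifies that $OPT>T$. A binary search then finds $T$.

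Better ratios are also known. Ebenlendr, Krčál, and Sgall [6] achieve $7/4$ for arbitrary weights by rounding a strengthened linear program. Kolliopoulos and Moysoglou [13] achieve $3/2$ for weights $\{1,k\}$, a result extended to any two weights in [4, 12, 15]. Theirs is the simplest earlier route to the $\{1,k\}$ bound that we know. It invokes [14] when $OPT\ge2k$, and otherwise combines binary search, integral flows in a network with an extra layer, and rounding.

We do not recover these better ratios. Our contribution is a simpler proof of the three-part main result of [1]:

- $\{1,\dots,k\}$-MMO is approximable within $2-1/k$ in $O(nm)$ time [Theorem 1 in Section 3.2].
- For $k\ge3$, $\{1,k\}$-MMO is approximable within $2-2/(k+1)$ in $O(nm)$ time [Theorem 2 in Section 3.3].
- For fixed $k\ge2$, $\{1,k\}$-MMO is strongly NP-hard, and a ratio below $1+1/k$ in pseudo-polynomial time would imply P=NP [Theorem 3 in Section 4].

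Since $nm=O(m^2)$, the time bounds of [1] are met, and their dependence on the weights disappears. The only outside result used is the NP-hardness of 3-SAT [10].

Two ideas shorten the upper bounds. First, vertices *below the current average* take edges, instead of overloaded vertices giving them away. The average never exceeds $OPT$, so there is no guess to make or to refute. Second, for weights $\{1,k\}$, one unit of each heavy edge is charged to its head. The same loop then gives the sharper ratio.

The remaining ingredients are standard. Our levels and list scanning come from the push-relabel method [11], which is applied to unsplittable jobs in [8] and to unweighted orientations in [7]. Discarding the vertices above an empty level is the gap rule [5]. Keeping the levels while a threshold changes is familiar from parametric flow [9].

## 2 Preliminaries

We use two well-known lower bounds (cf. [3]).

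**Proposition 1** *We have $OPT\ge w_{\max}$, and $OPT\ge w(E(H))/|V(H)|$ for every nonempty subgraph $H$ of $G$.*

*Proof.* A heaviest edge has a tail, and every edge of $H$ has its tail in $V(H)$. ∎

A *split* writes every weight as $w(e)=a(e)+b(e)$ with integers $a(e)>b(e)\ge0$. The tail of $e$ pays $a(e)$ and the head pays $b(e)$. In an oriented subgraph $H$, the *charge* of a vertex is the total that it pays for the arcs of $H$. The charges sum to $w(E(H))$, so their average is at most $OPT$ by Proposition 1.

Reversing $e$ moves $a(e)-b(e)$ units of charge from its old tail to its new tail. Put
$$\delta=\max_{e\in E}\,\bigl(a(e)-b(e)\bigr)\ge1 .$$
The basic example is $a=w$, $b=0$, for which the charge is simply the outdegree in $H$.

## 3 Approximation Algorithms

### 3.1 Pulling Algorithm

Algorithm PULL, shown in Fig. 1, takes a graph and a split. It works on a shrinking induced subgraph $H$, and charges always refer to the current $H$. An arc that leaves $H$ keeps its direction from then on.

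> **Algorithm PULL**
>
> 1. Orient $G$ arbitrarily, put every vertex on level $0$, and let $H:=G$.
> 2. While $H$ has a vertex whose charge is below the average in $H$, select such a vertex $v$.
>    - (a) If some arc of $H$ enters $v$ from a lower level, reverse one such arc.
>    - (b) Otherwise, raise $v$ by one level. If its former level is now empty, delete from $H$ all vertices above that level.
> 3. Return the orientation of $G$.

**Fig. 1** Algorithm PULL.

**Lemma 1** *Algorithm PULL stops in $O(nm)$ time, and in its output every vertex $v$ satisfies*
$$\sum_{e\text{ leaving }v}a(e)\ \le\ OPT-1+\delta. \tag{1}$$

*Proof.* We begin with the running time. By the deletion rule, the levels occupied by $H$ between iterations are consecutive and start at $0$, so they are less than $n$.

While $v$ stays on one level, no new arc entering $v$ from below can appear, because reversed arcs point downward and other vertices only rise. Hence one pass through the adjacency list of $v$, resumed at each selection, serves all selections of $v$ on that level. When the pass ends, $v$ is raised. This gives $O(nm)$ iterations and $O(nm)$ scanning time.

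We also store the charges, the size of each level, and a doubly linked list of the below-average vertices. An iteration without a deletion changes at most two charges and preserves the average, so updating takes constant time. After each of the at most $n$ deletion steps, we recompute these data in $O(m)$ time.

We now prove (1) in two steps.

*Every arc leaving a vertex of $H$ belongs to $H$.* No arc of $H$ ever climbs more than one level. Indeed, this holds initially, reversed arcs point downward, and a vertex is raised only when no arc enters it from below. Thus, when a level becomes empty, no arc of $H$ leads from beneath it to above it. The surviving vertices therefore lose no outgoing arc in a deletion.

*At its last moment in $H$, every vertex has charge at most $OPT-1+\delta$.* A selected vertex is below the average, so its integer charge is at most $OPT-1$, and it gains at most $\delta$ in that iteration. No other charge increases. The bound thus holds for a vertex from its first selection onward. Every deleted vertex has a positive level, so it has been selected. If any vertices remain at the end, none is below the average, so all have exactly the average charge, which is at most $OPT$.

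At the last moment of $v$ in $H$, its outgoing arcs are final, and each of them contributes $a(e)$ to its charge. This proves (1). ∎

### 3.2 General Weights

**Theorem 1** *For $S=\{1,\dots,k\}$, the problem $S$-MMO can be approximated within $2-1/k$ in $O(nm)$ time.*

*Proof.* Run PULL with $a=w$ and $b=0$, so that $\delta=w_{\max}$. By Lemma 1 and $OPT\ge w_{\max}$,
$$ALG\le OPT+w_{\max}-1\le\Bigl(2-\frac1{w_{\max}}\Bigr)OPT\le\Bigl(2-\frac1k\Bigr)OPT. \qquad ∎$$

In particular, $\{1,2\}$-MMO is approximable within $3/2$.

### 3.3 Weights 1 and k

From now on, edges of weight $k$ are *heavy* and edges of weight $1$ are *light*.

**Theorem 2** *For $S=\{1,k\}$ with $k\ge3$, the problem $S$-MMO can be approximated within $2-2/(k+1)$ in $O(nm)$ time.*

*Proof.* Run PULL with $(a,b)=(k-1,1)$ on heavy edges and $(a,b)=(1,0)$ on light edges. If all edges are light, then $\delta=1$ and the output is optimal by (1).

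Otherwise $\delta=k-2$ and $OPT\ge k$. Since $w(e)\le\frac{k}{k-1}a(e)$ for every edge, (1) gives
$$ALG\le\frac{k}{k-1}\,(OPT+k-3).$$
If $OPT\ge k+1$, then
$$\frac{ALG}{OPT}\le\frac{k}{k-1}\Bigl(1+\frac{k-3}{k+1}\Bigr)=2-\frac2{k+1}.$$
If $OPT=k$, then $ALG\le 2k-\frac{k}{k-1}<2k-1$. Hence $ALG\le2k-2$, and the ratio is at most $2-\frac2k<2-\frac2{k+1}$. ∎

## 4 Inapproximability Results

As in [1], a heavy edge chooses a truth value, and a clause vertex of degree $k+1$ must receive an arc. Related reductions appear in [2, 6]. The reduction in [1] starts from a bounded-occurrence variant of SAT and fills up the clause degrees with a special gadget, which needs an exception for $k=2$. We avoid all three by repeating literals and representing each variable by a cycle. Such cycles are the usual way to keep copies of a variable consistent [10, 16].

Fix $k\ge2$, and let $\phi$ be a 3-SAT formula. Repeat literals within clauses until every clause has exactly $k+1$ occurrences of literals. Build $G_\phi$ as follows.

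(a) For a variable $x$ with $t\ge1$ occurrences, take a cycle of length $2t+2$. Label its vertices alternately $x$ and $\bar x$, and make its edges alternately heavy and light.

(b) For a clause, take one new vertex. For each occurrence of a literal in the clause, join this vertex by a light edge to a cycle vertex with that label. Use no cycle vertex twice.

The graph is simple and has polynomial size. Each cycle vertex meets exactly one heavy edge and at most two light edges.

**Lemma 2** *The formula $\phi$ is satisfiable if and only if $G_\phi$ has an orientation of value at most $k$.*

*Proof.* Given a satisfying assignment, call each cycle vertex true or false according to its label. Direct each heavy edge away from its false end, and each light edge with a true end away from that end. Every remaining edge joins a clause vertex to a false vertex; direct it away from the clause vertex. False vertices have outdegree $k$, and true vertices have outdegree at most $2\le k$. Each clause vertex receives an arc from a true vertex, so its outdegree is at most $k$.

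Conversely, take an orientation of value at most $k$, and call the tails of heavy arcs *full*. Each heavy edge has exactly one full end. No light arc leaves a full vertex, so no two full vertices are adjacent. The full vertices make up half of each variable cycle, so they alternate around it and are exactly the vertices with one of its two labels. Set that literal to false. Of the $k+1$ edges at a clause vertex, at least one enters it. The tail of this arc is not full, so the clause contains a true literal. ∎

**Theorem 3** *For every fixed $k\ge2$, $\{1,k\}$-MMO is strongly NP-hard. Unless P=NP, no pseudo-polynomial time algorithm approximates it within a ratio below $1+1/k$.*

*Proof.* By Lemma 2, it is NP-hard to distinguish $OPT\le k$ from $OPT\ge k+1$, and any ratio below $1+1/k$ distinguishes them. The weights are bounded by the constant $k$, so pseudo-polynomial time is polynomial on these instances. ∎

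Taking $k=2$ gives the following.

**Corollary 1** *With unrestricted positive integer weights, MMO is strongly NP-hard, and a ratio below $3/2$ in pseudo-polynomial time would imply P=NP.* ∎

## 5 Concluding Remarks

### 5.1 Relation to Scheduling

The estimate $OPT+w_{\max}-1$ in Theorem 1 is the one that Gairing et al. [8] obtain for restricted assignment. The difference lies in which machine acts. To decide that a machine is overloaded, one needs a target makespan. A machine below the average is below the optimum whatever the optimum may be, so it can always take one more job.

### 5.2 Open Problems

Algorithm PULL compares charges only with the density of a subgraph, whereas the better ratios in [6, 13] come from relaxations that also forbid two large jobs on one machine. Can this restriction be built into an equally short loop, giving $3/2$ for all weight sets $\{1,k\}$, or $7/4$ for arbitrary weights?

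## References

1. Y. Asahiro, J. Jansson, E. Miyano, H. Ono, K. Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. *J. Comb. Optim.* 22 (2011), 78–96.
2. Y. Asahiro, E. Miyano, H. Ono. Graph classes and the complexity of the graph orientation minimizing the maximum weighted outdegree. *Discrete Appl. Math.* 159 (2011), 498–508.
3. Y. Asahiro, E. Miyano, H. Ono, K. Zenmyo. Graph orientation algorithms to minimize the maximum outdegree. *Int. J. Found. Comput. Sci.* 18 (2007), 197–215.
4. D. Chakrabarty, K. Shiragur. Graph balancing with two edge types. arXiv:1604.06918, 2016.
5. U. Derigs, W. Meier. Implementing Goldberg's max-flow-algorithm: a computational investigation. *Z. Oper. Res.* 33 (1989), 383–403.
6. T. Ebenlendr, M. Krčál, J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Proc. SODA 2008*, 483–490.
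7. A. Frank. *Connections in Combinatorial Optimization.* Oxford University Press, 2011.
8. M. Gairing, T. Lücking, M. Mavronicolas, B. Monien. Computing Nash equilibria for scheduling on restricted parallel links. *Proc. STOC 2004*, 613–622.
9. G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18 (1989), 30–55.
10. M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
11. A. V. Goldberg, R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM* 35 (1988), 921–940.
12. C.-C. Huang, S. Ott. A combinatorial approximation algorithm for graph balancing with light hyper edges. *Proc. ESA 2016*; arXiv:1507.07396.
13. S. G. Kolliopoulos, Y. Moysoglou. The 2-valued case of makespan minimization with assignment constraints. *Inf. Process. Lett.* 113 (2013), 39–43.
14. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46 (1990), 259–271.
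15. D. R. Page, R. Solis-Oba. A 3/2-approximation algorithm for the graph balancing problem with two weights. *Algorithms* 9(2) (2016), 38.
16. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8 (1984), 85–89.
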